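\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A finite order of positivity implies the Kalman conjecture,\\ but strong unimodality does not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stable scalar linear time-invariant (LTI) systems in continuous time that diminish variation, under negative feedback through a monotone slope-restricted nonlinearity. The Kalman conjecture is shown to hold for every $78$-positive system, of finite or infinite dimension. It fails by an arbitrarily large factor for $3$-positive, hence strongly unimodal, models with six states. If the two dominant time constants are at least $10^4$ times the remaining mean delay, the order of positivity needed is exactly four. The proofs of stability rest on a quantitative dominant pole theorem.
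\end{abstract}

\section{Introduction}

Positivity of an LTI system comes in orders. Order one is external positivity. Order two is \emph{strong unimodality}, the property of turning single-peaked inputs into single-peaked outputs. Grussler and Sepulchre brought this notion to system theory and showed that it forces two dominant real poles \cite{GS18}. A \emph{$k$-positive} system adds no sign changes to an input that has fewer than $k$ of them \cite{Karlin,GS22}. These properties are attractive for nonlinear analysis because monotone static maps create no new extrema, so that they carry over to cascades. Nonlinear negative feedback is raised in \cite{GS22} as an extension still to be made, and recent work treats relay oscillations in discrete time \cite{TGC}.

This paper asks when such a loop can oscillate. A system that removes wiggles should be unable to sustain an oscillation which linear analysis does not predict. The precise form of this expectation is the \emph{Kalman conjecture} \cite{Kalman}: if every constant gain in $[0,K]$ gives a stable loop, then so does every nonlinearity with slopes in $[0,K]$. The difficulty is that an oscillation changes sign infinitely often, whereas $k$-positivity only speaks about signals with fewer than $k$ sign changes.

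The conjecture is true for up to three states and false from four states on \cite{Fitts,Barabanov,BL}. External positivity gives exact answers for symmetric sectors, where positive feedback is the worst case \cite{DGT}, but this covers only slopes below the inverse static gain. The work closest to ours is by Tesi, Vicino and Zappa \cite{TVZ}. They combine the clockwise turning of the Nyquist curve with the off-axis circle criterion \cite{CN} for classes of rational transfer functions, and we borrow this geometric idea. Related global stability results for chains and tridiagonal networks have been obtained with second compound matrices \cite{Sanchez,WLS}. These results need information on poles and zeros or on an internal structure. We are not aware of one that assumes only a finite order of input-output positivity.

Our main result is that a fixed finite order is enough. Every stable $78$-positive system satisfies the Kalman conjecture, whatever its dimension, zeros or delays. Strong unimodality is not enough, and neither is $3$-positivity: there are $3$-positive models with six states that oscillate at an arbitrarily small fraction of their gain margin. The critical order therefore lies between $4$ and $78$. We do not determine it in general. We show that it equals four for systems whose two dominant time constants are at least $10^4$ times the remaining mean delay.

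The link between sign changes and frequency response is a quantitative version of the dominant pole theorems in \cite{GS18,GS22}. A $k$-positive system is a chain of first-order lags followed by a strongly unimodal system whose spread is controlled by $k$. For large $k$, this last factor acts almost like a dead time at the frequencies that decide stability.

Section~\ref{sec:prelim} sets up the feedback problem and Section~\ref{sec:kpos} reviews $k$-positivity. The dominant pole theorem is stated in Section~\ref{sec:poles} and the feedback results in Section~\ref{sec:fb}. Section~\ref{sec:conc} lists what remains open. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
A \emph{system} is given by a nonzero causal impulse response $g\in L_1$, or by its Laplace transform $G$. As factors of a system we also admit transforms of finite positive measures on $[0,\infty)$, such as a pure delay. For $g\ge0$, the \emph{mean delay} $\mu(G)$ and the \emph{spread} $\sigma(G)$ are the mean and the standard deviation of the probability law $g/G(0)$. If the Laplace integral has abscissa of convergence $-p\in[-\infty,0)$, then $\tau(G):=1/p\ge 0$ is the \emph{dominant time constant}. The centred Gaussian density of variance $\varepsilon$ is $\gamma_\varepsilon$. The \emph{$j$-th compound} of a smooth function $f$ is
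\[
f_{[j]}(t):=\det\big[(-1)^bf^{(a+b)}(t)\big]_{a,b=0}^{j-1}.
\]
Thus $f_{[2]}=\dot f^2-f\ddot f$ is the compound impulse response of \cite{GS18}. Row and column operations give $(e^{\lambda t}f)_{[j]}=e^{j\lambda t}f_{[j]}$.

\subsection{Feedback loops}
Let $\mathcal S_K$ be the set of maps $\psi:\R\to\R$ with $\psi(0)=0$ and all difference quotients in $[0,K]$. For $\psi\in\mathcal S_K$ and $r\in L_2[0,\infty)$, the Volterra equation
\begin{equation}\label{eq:loop}
y=r-g\ast\psi(y)
\end{equation}
has a unique locally square integrable solution on $[0,\infty)$. The loop is \emph{stable} if $\|y\|_2\le C\|r\|_2$ with $C$ independent of $r$. If $g$ has a realization $(A,b,c)$ with $A$ Hurwitz, the choice $r=ce^{At}x(0)$ shows that $\dot x=Ax-b\psi(cx)$ is then globally asymptotically stable. The \emph{gain margin} is
\[
K_G:=\sup\{K:\ 1+\kappa G(s)\ne0\text{ for all }\kappa\in[0,K],\ \Re s\ge0\}.
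\]

\begin{defn}[Kalman property]
A system has the \emph{Kalman property} if \eqref{eq:loop} is stable for all $K<K_G$ and all $\psi\in\mathcal S_K$.
\end{defn}

We use the following form of the off-axis circle criterion \cite{CN}. Since $G$ need not be rational, the appendix derives it with a multiplier of Zames and Falb \cite{ZF}.

\begin{prop}[Half-plane test]\label{prop:circle}
Let $g\ge0$, $K>0$ and $\vartheta_0\in[0,\pi/2)$. If
\begin{equation}\label{eq:half}
\inf_{\omega\ge0}\ \Re\big[e^{i\vartheta_0}\big(K^{-1}+G(i\omega)\big)\big]>0,
\end{equation}
then \eqref{eq:loop} is stable for all $\psi\in\mathcal S_{K'}$ with $K'<K$.
\end{prop}

\section{$k$-positive LTI systems}\label{sec:kpos}

\begin{defn}[$k$-positivity]
A function $g$ on $\R$ is \emph{$k$-positive} if $\det[g(t_a-s_b)]_{a,b=1}^j\ge0$ for all $j\le k$, $t_1<\dots<t_j$ and $s_1<\dots<s_j$. A finite positive measure $\nu\neq0$ is $k$-positive if $\gamma_\varepsilon\ast\nu$ is so for all $\varepsilon>0$. The same term is used for their transforms.
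\end{defn}

This is the Toeplitz notion of \cite{GS22}, in continuous time. It is preserved by convolution and by multiplication with exponentials, and Gaussians and first-order lags have it for all $k$ \cite{Karlin}. In particular, a $k$-positive impulse response is $k$-positive as a measure. A measure is $2$-positive exactly when it is a point mass or has a log-concave density, that is, when it is \emph{strongly unimodal} \cite{Ibragimov,DJ}.

\begin{example}\label{ex:sin}
The function equal to $\sin^{k-2}t$ on $(0,\pi)$ and zero elsewhere is $k$-positive \cite{Schoenberg}. Its transform has no poles and infinitely many zeros on the imaginary axis. Hence no finite order of positivity makes the gain $|G(i\omega)|$ monotone.
\end{example}

We need two classical facts and two consequences of the composition (Cauchy--Binet) formula.

\begin{prop}[Wronskian tests {\cite[Ch.~XI]{KS}, \cite[Ch.~2]{Karlin}}]\label{prop:wr}
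\leavevmode
\begin{enumerate}
\item[(i)] Let $u_1,\dots,u_j$ be smooth on an interval, and let the Wronskian of $u_1,\dots,u_l$ be positive there for each $l\le j$. Then $\det[u_b(t_a)]>0$ for $t_1<\dots<t_j$, and a nontrivial linear combination of the $u_b$ has at most $j-1$ zeros, counted with multiplicity.
\item[(ii)] If $f$ is smooth and $f_{[j]}>0$ on $\R$ for all $j\le k$, then $f$ is $k$-positive.
\end{enumerate}
\end{prop}

\begin{lem}\label{lem:strict}
If $\nu$ is $k$-positive, then $(\gamma_\varepsilon\ast\nu)_{[j]}>0$ on $\R$ for all $j\le k$ and $\varepsilon>0$.
\end{lem}

\begin{lem}[Moment inequalities, cf.\ \cite{KPB}]\label{lem:mom}
Let $\nu$ be a $k$-positive measure on $[0,\infty)$, $k\ge2$, with transform $G$. Then $h_j:=\int t^j\,d\nu/j!$ is a log-concave sequence, and the derivatives of $1/G$ of orders $0,\dots,k$ are nonnegative on $(-1/\tau(G),\infty)$.
\end{lem}

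In particular, $h_0h_2\le h_1^2$ says that $\sigma(G)\le\mu(G)$ whenever $G$ is strongly unimodal.

\section{Dominant poles}\label{sec:poles}

Splitting the dominant lag off a $k$-positive system costs one order of positivity. For discrete-time state-space models with distinct poles, this is \cite[Theorem~5]{GS22}. We need it for general impulse responses, together with a bound on what is left.

\begin{thm}[Dominant lags]\label{thm:poles}
Let $G$ be $k$-positive, $k\ge2$. Put $H_0:=G$, $\tau_l:=\tau(H_{l-1})$ and $H_l(s):=(1+\tau_ls)H_{l-1}(s)$. For $0\le m\le k-2$, the factor $H_m$ is $(k-m)$-positive, $\tau_1\ge\dots\ge\tau_{m+1}\ge0$, and
\begin{equation}\label{eq:var}
\sigma(H_m)^2\le\frac{\mu(H_m)^2}{k-m-1}+\tau_{m+1}\,\mu(H_m).
\end{equation}
\end{thm}

So a system of high positivity order can be widely spread only if it contains a slow lag as an exact factor.

\begin{rem}
Both terms in \eqref{eq:var} are needed, already for $m=0$. A first-order lag is $k$-positive for all $k$ and has $\sigma^2=\tau_1\mu$. The $k$-positive response $e^{-t}\sin^{k-2}(t/L)$ on $(0,\pi L)$ has $\tau_1=0$, and $\sigma^2/\mu^2\to1/(k-1)$ as $L\to\infty$.
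\end{rem}

\section{Non-linear feedback interconnections}\label{sec:fb}

We begin with a criterion that involves only lags and strong unimodality.

\begin{thm}[Lags and a strongly unimodal factor]\label{thm:lags}
Consider a system
\[
G(s)=\frac{H(s)}{\prod_{l=1}^m(1+\tau_ls)},\qquad\tau_1\ge\dots\ge\tau_m\ge0,
\]
where $H$ is strongly unimodal with mean delay $\mu$ and spread $\sigma$. Assume that
\[
\text{(a)}\quad m=28\ \text{ and }\ \mu+25\tau_{28}\ge7\sigma,
\qquad\text{or}\qquad
\text{(b)}\quad m=2\ \text{ and }\ \tau_2\ge10^4\mu .
\]
Then $G$ has the Kalman property. If $G$ is a chain of one or two lags, then $K_G=\infty$. Otherwise $K_G=1/|G(i\omega_0)|$, where $\omega_0$ is the first frequency with phase lag $\pi$.
\end{thm}

Time constants may vanish in (a). Taking all of them to be zero gives a test on two moments.

\begin{cor}\label{cor:cv}
A strongly unimodal system with $\mu(G)\ge7\sigma(G)$ has the Kalman property.
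\end{cor}

Means and variances add in series, and $\sigma\le\mu$ for every strongly unimodal factor. The corollary therefore covers any strongly unimodal system with a dead time of at least six times its spread, and any cascade of $49$ or more identical strongly unimodal systems.

Theorem~\ref{thm:poles} supplies the factorization from positivity alone, which gives our main result.

\begin{thm}[Kalman conjecture]\label{thm:main}
A system $G$ has the Kalman property if
\begin{enumerate}
\item[(a)] it is $78$-positive, or
\item[(b)] it is $4$-positive and its time constants $\tau_1,\tau_2$ from Theorem~\ref{thm:poles} satisfy
\begin{equation}\label{eq:sep}
\tau_2\ge10^4\big(\mu(G)-\tau_1-\tau_2\big).
\end{equation}
\end{enumerate}
\end{thm}

Next we show that order three is insufficient, even under \eqref{eq:sep}. A failed multiplier test would not establish this \cite{Kharitenko}, so we construct a periodic orbit.

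\begin{thm}[Oscillations below the gain margin]\label{thm:counter}
For every $N>0$, there are $a,b,\delta>0$ and a smooth odd map $\psi$ with $3\le\psi'\le10$ such that the stable system
\begin{equation}\label{eq:cex}
G(s)=\frac{1+\delta R(z)}{z^2(1+\delta bz)},\qquad z=s+\delta a,\qquad R(z)=\frac{3z^2+8z+6}{(z+1)^3},
\end{equation}
is $3$-positive, satisfies \eqref{eq:sep} and has $K_G\ge N$, while its negative feedback loop with $\psi$ has a nonconstant periodic solution.
\end{thm}

\begin{cor}[Critical order]
There is a least $k$ such that all $k$-positive systems have the Kalman property, and $4\le k\le78$. Among systems that satisfy \eqref{eq:sep}, the least such order is four.
\end{cor}

\begin{example}[Mass-spring-damper system]
A critically damped or overdamped mass-spring-damper is a chain of two lags, and it is the basic strongly unimodal system in \cite{GS18}. Feed its position back through $-\psi$ and an actuator $H$. If $H$ is strongly unimodal and fast enough, Theorem~\ref{thm:lags}(b) shows that the loop is stable for all slopes below the gain margin. The system \eqref{eq:cex} is a critically damped mass-spring-damper with the actuator $(1+\delta R(z))/(1+\delta bz)$. This actuator is externally positive, and the proof allows it to be arbitrarily fast compared with the mass. Thus external positivity cannot replace strong unimodality of $H$.
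\end{example}

\section{Concluding remarks}\label{sec:conc}

Diminishing a bounded number of sign changes is enough to make linear analysis exact for monotone slope-restricted feedback, and the number does not depend on the dimension. Strong unimodality has two roles here. It does not suffice for the whole system, but it is the property that we use of the factor left after the dominant lags are removed.

The constants $78$, $7$ and $10^4$ come from elementary estimates and are probably far from optimal. By Theorem~\ref{thm:main}(b), a $4$-positive counterexample cannot lie in the regime where ours was found. We expect that order four suffices in general, but have not proved it.

\appendix
\section{Proofs}

\subsection{Proof to Proposition~\ref{prop:circle}}
For $\Lambda>1$ and $\alpha=2\vartheta_0/\pi\in[0,1)$, let
\[
M(s)=\Big(\frac{s+1/\Lambda}{s+\Lambda}\Big)^\alpha=\Big(1-\frac{\Lambda-1/\Lambda}{s+\Lambda}\Big)^\alpha .
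\]
By the binomial series, $1-M$ is the transform of a causal nonnegative function of mass at most one. For $\omega\ge0$ we have $\Lambda^{-2}\le|M(i\omega)|\le1$ and $0\le\arg M(i\omega)\le\vartheta_0$. As $\Lambda\to\infty$, the argument tends to $\vartheta_0$ uniformly on compact subsets of $(0,\infty)$. Outside one such subset, $\Re(K^{-1}+G(i\omega))\ge1/(2K)$, so there \eqref{eq:half} holds uniformly with $\vartheta_0$ replaced by any angle in $[0,\vartheta_0]$. Hence, for large $\Lambda$, there is $c>0$ with $\Re[M(K^{-1}+G)]\ge c$ on the imaginary axis.

Put $u=\psi(y)$ and $w=y-u/K$, extended by zero to $t<0$. Since $K'<K$, we have $u=\Phi'(w)$ for a convex $\Phi\ge0$ with $\Phi(0)=0$. Thus $uw\ge0$, and for all $T,d>0$,
\[
\int_0^Tu(t)\big(w(t)-w(t-d)\big)dt\ge\int_0^T\big(\Phi(w(t))-\Phi(w(t-d))\big)dt\ge0 .
\]
It follows that $\langle u,Mw\rangle\ge0$ in $L_2[0,T]$. Substituting $w=r-(K^{-1}+G)u$, and using causality and Parseval's identity, gives $c\|u\|^2\le\|u\|\|r\|$ in $L_2[0,T]$. Therefore $\|y\|_2\le(1+\|g\|_1/c)\|r\|_2$. \qed

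\subsection{Proof to Lemma~\ref{lem:strict}}
For a Gaussian $\gamma$, the quotient $\gamma^{(a)}(t-x)/\gamma(t-x)$ is a polynomial in $x$ of degree $a$ with positive leading coefficient. By Vandermonde's formula,
\begin{equation}\label{eq:vdm}
\det\big[\gamma^{(a)}(t-x_l)\big]_{a,l=0}^{j-1}>0\qquad\text{for }x_0<\dots<x_{j-1}.
\end{equation}
Write $f=\gamma_\varepsilon\ast\nu=\gamma\ast f_1\ast\gamma$ with $\gamma=\gamma_{\varepsilon/3}$ and $f_1=\gamma\ast\nu$. The composition formula expresses $f_{[j]}(t)$ as the integral of the minors $\det[f_1(x_a-y_b)]\ge0$ against two determinants of type \eqref{eq:vdm}. These minors are continuous. They do not all vanish, because the translates of a nonzero integrable function are linearly independent. \qed

\subsection{Proof to Lemma~\ref{lem:mom}}
Normalize $h_0=1$, and set $h_j=0$ for $j<0$. All minors of the kernel $(n,t)\mapsto t^n/n!$, $n\ge1$, $t>0$, are nonnegative. By the composition formula, the minors of order at most $k$ of
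\[
(n,y)\mapsto\int_0^\infty\frac{t^n}{n!}(\gamma_\varepsilon\ast\nu)(t-y)\,dt
\]
are nonnegative. For $y>0$, this kernel tends to $\sum_bh_{n-b}y^b/b!$ as $\varepsilon\to0$. Divide a minor of the limit by the Vandermonde determinant of its $y$-nodes, and let the nodes tend to zero. This gives
\[
\det[h_{n+a-b}]_{a,b=0}^{j-1}\ge0\qquad(n\ge1,\ j\le k).
\]
The case $j=2$ is log-concavity. Since $G(s)=\sum_jh_j(-s)^j$, the determinant with $n=1$ is the coefficient of $s^j$ in $1/G(s)$, by Wronski's formula for a reciprocal series. This proves the second claim at $s=0$. At any other point $\lambda>-1/\tau(G)$, apply it to $e^{-\lambda t}\nu$. \qed

\subsection{Proof to Theorem~\ref{thm:poles}}
By induction, it suffices to show for a $k$-positive measure $\nu$ on $[0,\infty)$ with transform $G$ and $\tau=\tau(G)=1/p$ that $(1+\tau s)G$ is $(k-1)$-positive with dominant time constant at most $\tau$, and that \eqref{eq:var} holds with $m=0$.

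\emph{Removing a lag.} There is nothing to prove if $\tau=0$, so let $p<\infty$. Fix $\varepsilon>0$ and put $f=e^{pt}(\gamma_\varepsilon\ast\nu)$. By Lemma~\ref{lem:strict}, $f_{[j]}>0$ for $j\le k$. We first check that
\begin{equation}\label{eq:flat}
f^{(a)}(t)/f(t)\to0\qquad(t\to\infty,\ a\ge1).
\end{equation}
Write $f=q\ast f_1$ with $q=e^{pt}\gamma_{\varepsilon/2}$ and $f_1=e^{pt}(\gamma_{\varepsilon/2}\ast\nu)$. The function $f_1$ is log-concave and has abscissa of convergence zero, so $\dot f_1/f_1$ decreases to zero. Thus $f_1(t-x)/f_1(t)$ tends to one and is bounded by $e^{C|x|}$ for $t\ge0$. Dominated convergence gives $f^{(a)}/f_1\to\int q^{(a)}$, and \eqref{eq:flat} follows.

Fix $t\in\R$ and $2\le j\le k$. Let $\Delta(u)$ be the determinant whose row $a=0,\dots,j-1$ is
\[
\big(f^{(a)}(u),\ f^{(a)}(t),\ -f^{(a+1)}(t),\ \dots,\ (-1)^{j-2}f^{(a+j-2)}(t)\big).
\]
Then $\Delta^{(l)}(t)=0$ for $l\le j-2$, and $\Delta^{(j-1)}(t)=f_{[j]}(t)>0$. The derivative $(\Delta/f)'$ is a linear combination of the functions $((-1)^bf^{(b)}/f)'$, $b=1,\dots,j-1$. The first $l$ of these have Wronskian $f_{[l+1]}/f^{l+1}>0$. As $(\Delta/f)'$ has a zero of order exactly $j-2$ at $t$, it has no other zero, by Proposition~\ref{prop:wr}(i). Hence $\Delta/f$ increases strictly from zero on $[t,\infty)$. By \eqref{eq:flat}, its limit is $(\dot f)_{[j-1]}(t)$, which is therefore positive.

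Let $\nu_1$ be the distribution $\nu+\tau\dot\nu$, supported in $[0,\infty)$. We have $\gamma_\varepsilon\ast\nu_1=\tau e^{-pt}\dot f$. This function is positive, has integral $G(0)$, and is $(k-1)$-positive by Proposition~\ref{prop:wr}(ii). Since $\varepsilon$ was arbitrary, $\nu_1$ is a $(k-1)$-positive measure. By \eqref{eq:flat}, its transform converges for $\Re s>-p$, where it equals $(1+\tau s)G(s)$.

\emph{The spread.} Normalize $G(0)=1$ and put $F=1/G$. Then $F'(0)=\mu$ and $F''(0)=\mu^2-\sigma^2$. For $k=2$, the claim follows from $F''(0)\ge0$. Let $k\ge3$ and $0<\lambda<p$. Taylor's formula at $-\lambda$ reads
\[
F(s)=\sum_{j=0}^{k-1}\frac{F^{(j)}(-\lambda)}{j!}(s+\lambda)^j+\int_{-\lambda}^s\frac{F^{(k)}(x)}{(k-1)!}(s-x)^{k-1}dx .
\]
By Lemma~\ref{lem:mom}, all weights are nonnegative. Hence $(F(0),F'(0),F''(0))$ is a probability mixture of the corresponding triples of functions $(1+s/\beta)^j$, $\beta>0$, where $\beta=\lambda$ or $j=k-1$. With $\ell=j/\beta$, such a triple is $(1,\ell,\ell^2-\ell/\beta)$. In either case $\ell/\beta\le\ell^2/(k-1)+\ell/\lambda$. Since $\ell$ has mean $\mu$, Jensen's inequality gives
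\[
\mu^2-\sigma^2\ge\Big(1-\frac1{k-1}\Big)\mu^2-\frac\mu\lambda .
\]
Now let $\lambda\to p$. \qed

\subsection{Proof to Theorem~\ref{thm:lags}}
We first collect what strong unimodality says about a frequency response.

\begin{lem}\label{lem:freq}
Let $H$ be strongly unimodal with $H(0)=1$, mean delay $\mu$ and spread $\sigma$. For $\omega\ge0$ with $\sigma\omega\le1/2$, we have $H(i\omega)\neq0$ and
\begin{equation}\label{eq:dom}
|H(i\omega')|\le|H(i\omega)|\qquad\text{for all }\omega'\ge\omega .
\end{equation}
On this range, the phase lag $\varphi_H$ of $H$ and the values $\zeta_H=-(\log H)'(i\omega)$ and $v=(\log H)''(i\omega)$ satisfy
\begin{equation}\label{eq:est}
|\varphi_H-\mu\omega|\le\tfrac47(\sigma\omega)^3,\qquad
|\zeta_H-\mu|\le\tfrac87\sigma^2\omega,\qquad
|v|\le\tfrac32\sigma^2,\qquad
|\Im v|\le6\sigma^3\omega .
\end{equation}
\end{lem}

\begin{proof}
A pure delay is trivial, so let $\sigma>0$. Let $Y,Y'$ be independent with the standardized law of $H$, and put $Z=Y-Y'$. The density of $Z$ is even and log-concave, so that of $|Z|$ is log-concave. Lemma~\ref{lem:mom} gives $\E Z^4/24\le(\E Z^2/2)^2=1$. As $\E Z^4=2\E Y^4+6$, we obtain $\E Y^4\le9$ and $\E|Y|^3\le3$.

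Put $x=\sigma\omega$ and $c_j=\E\,Y^je^{-ixY}$. For $x\le1/2$,
\[
\Re c_0\ge1-\tfrac12x^2\ge\tfrac78,\quad|\Im c_0|\le\tfrac12x^3,\quad|c_1|\le x,\quad|c_2|\le1,\quad|c_3|\le3 .
\]
The first three bounds in \eqref{eq:est} follow from
\[
H(i\omega)=e^{-i\mu\omega}c_0,\qquad\zeta_H=\mu+\sigma\frac{c_1}{c_0},\qquad v=\sigma^2\Big(\frac{c_2}{c_0}-\frac{c_1^2}{c_0^2}\Big).
\]
The last one holds because $v$ is real at $x=0$ and
\[
\Big|\frac{dv}{dx}\Big|=\sigma^2\Big|\frac{c_3}{c_0}-\frac{3c_1c_2}{c_0^2}+\frac{2c_1^3}{c_0^3}\Big|\le\sigma^2\Big(\frac{24}7+\frac{96}{49}+\frac{128}{343}\Big)<6\sigma^2 .
\]

For \eqref{eq:dom}, let $\chi(x)=|c_0|^2=\E\cos xZ$. Then $\chi'(x)\le-2x+4x^3$, so $\chi$ decreases on $[0,1/\sqrt2]$. Also $\chi(1/2)\ge3/4$. It remains to show that $\chi\le3/4$ beyond $1/\sqrt2$. Since $Z$ is symmetric and unimodal, it has the law of $UV$, with $U$ uniform on $[-1,1]$ and $V>0$ independent of $U$ \cite{DJ}. Thus $\chi(x)=\E[\sin(xV)/(xV)]$, $\E V^2=6$ and $\E V^4\le120$.

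The polynomial $q(u)=u^2/6-u^4/120$ lies below $1-\sin u/u$ and increases on $[0,\sqrt{10}]$ to its maximum $5/6$. For $u\ge\sqrt{10}>\pi$, we have $\sin u/u\le1/(2\pi)<1/6$. Consequently, $1-\sin u'/u'\ge q(u)$ whenever $u'\ge u>0$. For $x\ge1/\sqrt2$, this gives
\[
1-\chi(x)\ge\E\,q(V/\sqrt2)\ge\tfrac12-\tfrac14=\tfrac14 .\qedhere
\]
\end{proof}

Now normalize $G(0)=H(0)=1$.

\emph{Step 1: Turning of the Nyquist curve.} For $\sigma\omega\le1/2$, write $G(i\omega)=|G|e^{-i\varphi}$ with $\varphi(0)=0$, and
\[
\zeta=-(\log G)'(i\omega)=P-iQ,\qquad P=\frac{d\varphi}{d\omega},\qquad Q=-\frac{d}{d\omega}\log|G| .
\]
The $l$-th lag contributes the phase lag $\theta_l=\arctan(\omega\tau_l)$ and the term $\zeta_l=\tau_l/(1+i\omega\tau_l)=P_l-iQ_l$, where
\[
P_l=\frac{\tau_l}{1+\omega^2\tau_l^2},\qquad Q_l=\frac{\omega\tau_l^2}{1+\omega^2\tau_l^2}.
\]
By \eqref{eq:dom}, $Q\ge\sum_lQ_l\ge0$. Where $P>0$, define $\vartheta=-\arg\zeta\in[0,\pi/2)$. Since $d\zeta/d\omega=-i(\sum_l\zeta_l^2+v)$,
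\[
|\zeta|^2\frac{d}{d\omega}(\varphi+\vartheta)=P(P^2+Q^2)+\sum_l\big(P(P_l^2-Q_l^2)+2QP_lQ_l\big)+P\Re v-Q\Im v .
\]
With \eqref{eq:est}, this yields
\begin{equation}\label{eq:turn}
|\zeta|^2\frac{d}{d\omega}(\varphi+\vartheta)\ge P\Big(P^2+Q^2-\sum_lQ_l^2-\tfrac32\sigma^2\Big)-6\sigma^3\omega Q .
\end{equation}
Suppose that $\varphi\le3\pi/2$. Then
\begin{equation}\label{eq:budget}
\sum_l\theta_l\le\tfrac{3\pi}2+\tfrac1{14}<4.8,\qquad\omega Q\le\sum_l\sin^2\theta_l+\tfrac27<6 .
\end{equation}
The right side of \eqref{eq:turn} is then at least $P^3-\frac32\sigma^2P-36\sigma^3$. Hence
\begin{equation}\label{eq:suff}
\varphi\le3\pi/2,\quad P>0,\quad P\ge4\sigma\qquad\Longrightarrow\qquad\frac{d}{d\omega}(\varphi+\vartheta)>0 .
\end{equation}

\emph{Step 2: The tangent at the crossover supports the whole curve.} Suppose that $\sigma\Omega\le1/2$ and that the following two conditions hold.
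\begin{enumerate}
\item[(A)] On $[0,\Omega]$, we have $P>0$ and $\varphi\le3\pi/2$, the sum $\varphi+\vartheta$ increases, and $\varphi(\omega_0)=\pi$ at some point $\omega_0$.
\item[(B)] With $\vartheta_0=\vartheta(\omega_0)$ and $d=|G(i\omega_0)|\cos\vartheta_0$, we have $|G(i\Omega)|\le d$.
\end{enumerate}
The function $X(\omega)=\Re[e^{i\vartheta_0}G(i\omega)]$ has derivative $-|\zeta G|\sin(\varphi+\vartheta-\vartheta_0)$. By (A), the angle in this formula increases from $-\vartheta_0$, equals $\pi$ at $\omega_0$, and stays below $2\pi$. Also $X(0)>0$. So the minimum of $X$ on $[0,\Omega]$ is $X(\omega_0)=-d$. For $\omega\ge\Omega$, (B) and \eqref{eq:dom} give $X\ge-|G(i\Omega)|\ge-d$.

Therefore \eqref{eq:half} holds for every $K<1/|G(i\omega_0)|$. The Nyquist curve does not meet $(-\infty,-|G(i\omega_0)|)$, so $K_G=1/|G(i\omega_0)|$ by the Nyquist criterion. The theorem then follows from Proposition~\ref{prop:circle}.

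Note that (A) implies (B) if $\varphi(\Omega)\ge\pi+\vartheta_0$. Indeed, at the frequency where $\varphi=\pi+\vartheta_0$ we have $|G|=-X\le d$, and $|G|$ does not increase on $[0,\Omega]$.

\emph{Step 3: The case $\mu=0$.} Here $H=1$, $\sigma=0$ and $P>0$. If at least three $\tau_l$ are positive, then $\varphi$ reaches $\pi+\vartheta_0<3\pi/2$. Stopping there gives (A) and (B), by \eqref{eq:suff}. With one or two lags, $\Im G(i\omega)<0$ for all $\omega>0$, so $K_G=\infty$. The frequencies $\omega\ge0$ with $\Re G(i\omega)\le-1/(2K)$ form a compact subset of $(0,\infty)$. Hence \eqref{eq:half} holds for any given $K$ once $\vartheta_0$ is close to $\pi/2$. From now on, $\mu>0$.

\emph{Step 4: Case (a).} Put $\tau=\tau_{28}$ and $T=\mu+25\tau\ge7\sigma$. Let $\Omega$ be the first frequency in $[0,7/(2T)]$ with $\varphi=3\pi/2$, or $\Omega=7/(2T)$ if there is none. On $[0,\Omega]$, we have $\sigma\omega\le1/2$ and $\omega\tau\le1/7$.

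Since $\arctan7>1.4$, \eqref{eq:budget} allows at most three lags with $\omega\tau_l>7$. For $\omega>0$, the other $25$ or more satisfy $\tau\le\tau_l\le7/\omega$ and $7\omega\tau\le1$, so that $P_l\ge\tau/(1+\omega^2\tau^2)\ge0.98\tau$. Thus
\[
\Re\Big(\mu+\sum_l\zeta_l\Big)\ge0.98\,T,\qquad|\zeta_H-\mu|\le\tfrac47\sigma\le\tfrac4{49}T .
\]
It follows that $P\ge0.89\,T\ge4\sigma$, and \eqref{eq:suff} applies. Moreover, $\mu+\sum_l\zeta_l$ has argument in $[-\theta_1,0]$, so
\[
\vartheta\le\theta_1+\arcsin\frac{4}{49\cdot0.98}<\theta_1+0.1 .
\]
If $\varphi(\Omega)=3\pi/2$, then (A) and (B) hold by Step~2. Otherwise $T\Omega=7/2$. Using $27\arctan(\tau\Omega)\ge25\tau\Omega$, we get
\[
\varphi(\Omega)\ge\theta_1(\Omega)+25\tau\Omega+\mu\Omega-\tfrac1{14}>\theta_1(\Omega)+\pi+0.1 .
\]
So $\omega_0$ exists and $\varphi(\Omega)>\pi+\vartheta_0$. Again (A) and (B) hold.

\emph{Step 5: Case (b).} Take $\Omega=1/(4\mu)$ and recall that $\sigma\le\mu$. On $[0,\Omega]$, \eqref{eq:est} gives
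\[
|\varphi_H-\mu\omega|\le\tfrac1{28}\mu\omega,\qquad|\zeta_H-\mu|\le\tfrac27\mu .
\]
Hence $\varphi<3\pi/2$, $P\ge P_2+\frac57\mu$ and $\omega Q\le2+\frac1{14}$. If $\omega\tau_2\le4$, then $P\ge\tau_2/17\ge4\sigma$, and \eqref{eq:suff} applies. If $\omega\tau_2\ge4$, then $Q_1,Q_2\ge16/(17\omega)$, so $Q^2-Q_1^2-Q_2^2\ge2Q_1Q_2\ge28\mu^2$. The right side of \eqref{eq:turn} is then at least $(\frac57\cdot26.5-12.5)\mu^3>0$. Furthermore,
\[
\varphi(\omega)\ge\pi-\frac2{\omega\tau_2}+\frac{27}{28}\mu\omega,\qquad
\varphi\Big(\frac4{\tau_2}\Big)\le\frac\pi2+\arctan4+10^{-3}<\pi .
\]
As $\tau_2\ge10^4\mu$, the first bound exceeds $\pi$ at $\omega=1/(60\mu)$. So (A) holds, with $\omega_0\tau_2>4$ and $\mu\omega_0<1/60$. Finally,
\[
\frac{|G(i\Omega)|}{|G(i\omega_0)|}\le\frac{17}{16}\frac{\omega_0^2}{\Omega^2}=17(\mu\omega_0)^2<\frac{\mu\omega_0}3,\qquad
\cos\vartheta_0=\frac{\omega_0P}{\omega_0|\zeta|}\ge\frac{\frac57\mu\omega_0}{2+\frac97\mu\omega_0}>\frac{\mu\omega_0}3 ,
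\]
which is (B). \qed

\subsection{Proof to Theorem~\ref{thm:main}}
For (a), apply Theorem~\ref{thm:poles} with $k=78$ and $m=28$. The factor $H_{28}$ is strongly unimodal, and its mean delay and spread satisfy
\[
\sigma^2\le\frac{\mu^2}{49}+\tau_{28}\mu\le\frac{(\mu+25\tau_{28})^2}{49}.
\]
This is condition (a) of Theorem~\ref{thm:lags}. For (b), take $k=4$ and $m=2$. Then $H_2$ is strongly unimodal with mean delay $\mu(G)-\tau_1-\tau_2$, and \eqref{eq:sep} is condition (b). \qed

\subsection{Proof to Theorem~\ref{thm:counter}}
We tune the Nyquist curve so that it touches the negative real axis at a low frequency. A high harmonic then sustains an oscillation after the curve has moved off the axis.

\emph{Step 1: Positivity.} The transform $R$ belongs to $\rho(t)=(3+2t+t^2/2)e^{-t}$, which satisfies $\rho>0$, $\dot\rho<0$ and $\ddot\rho=t^2e^{-t}/2\ge0$. Let $g$ be the causal function with transform $(1+\delta R(s))/s^2$. Then $g(0)=0$, and for $t>0$,
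\[
\dot g=1+\delta\int_0^t\rho,\qquad\ddot g=\delta\rho,\qquad0<g\le t\dot g,\qquad\dot g\ge1+t\ddot g .
\]
Hence, on $(0,\infty)$,
\[
g_{[2]}\ge\dot g(\dot g-t\ddot g)>0,\qquad
g_{[3]}=g^{(4)}g_{[2]}+g\,(g^{(3)})^2-2\dot g\,\ddot g\,g^{(3)}+\ddot g^{\,3}>0 .
\]
The distributions $g,-\dot g,\ddot g$ on $\R$ have densities $u_0,u_1,u_2$ with respect to Lebesgue measure on $(0,\infty)$ plus a unit mass at zero, and $(u_0,u_1,u_2)(0)=(0,0,1)$. Let $j\le3$ and $0\le x_0<\dots<x_{j-1}$. By Proposition~\ref{prop:wr}(i), $\det[u_l(x_n)]_{n,l=0}^{j-1}$ is positive if $x_0>0$. Expansion along the first row shows that it is nonnegative if $x_0=0$.

The composition formula and \eqref{eq:vdm} now give $(\gamma_\varepsilon\ast g)_{[j]}>0$ on $\R$ for $j\le3$. By Proposition~\ref{prop:wr}(ii) and continuity, $g$ is $3$-positive. Adding a lag and multiplying by $e^{-\delta at}$ shows that \eqref{eq:cex} is $3$-positive for all $a,b,\delta>0$. For fixed $b$, $a\in[1,2]$ and small $\delta$, we have $\tau_1=\tau_2=1/(\delta a)$ and $\mu(G)-\tau_1-\tau_2=O(\delta)$. So \eqref{eq:sep} holds.

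\emph{Step 2: A tangency.} Write $G_a$ for \eqref{eq:cex} and $F_a=1/G_a$. The function $\Im F_a(i\omega)$ is real analytic in $(\omega,a,\delta)$, odd in $\omega$, and zero for $\delta=0$. Therefore
\[
\Psi(\omega,a):=\frac{\Im F_a(i\omega)}{\delta\omega}
\]
extends analytically to $\delta=0$ and $\omega=0$. Using $s^2R(s)=3s-1+(1+s)^{-3}$, its value at $\delta=0$ is
\[
2a-b\omega^2+\omega\Im R(i\omega)=2a-3-m(\omega),\qquad m(\omega):=\frac{\omega^2-3}{(1+\omega^2)^3}+b\omega^2 .
\]
The first term of $m$ has a unique maximum on $[0,\infty)$, of value $1/108$, at $\omega=\sqrt5$.

We choose the parameters in the following order. Fix $W\ge3$ with $W^2/2\ge N$. Fix $b>0$ so small that the maximum of $m$ on $[0,W]$ lies in $(0,1/2)$ and is attained only in $(2,3)$. Fix an odd $n\ge3$ with $m(\omega)\ge2$ for all $\omega\ge2n$. Finally, fix $\delta\le1/6$ so small that \eqref{eq:sep} and the following statements hold.
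\begin{enumerate}
\item[(i)] $\partial_a\Psi>0$ on $[0,W]\times[1,2]$, and $\Psi<0$ on $[2n,3n]\times[1,2]$.
\item[(ii)] There is $a_1\in(1,2)$ such that $\min_{[0,W]}\Psi(\cdot,a_1)=0$, attained at some $\omega_1\in(2,3)$.
\item[(iii)] The real number $\kappa_1:=-F_{a_1}(i\omega_1)$ satisfies $3<\kappa_1<\min\{10,2\omega_1^2\}$.
\end{enumerate}
This is possible because $\Psi\to2a-3-m$ in $C^1$ and $F_a(i\omega)\to-\omega^2$, uniformly on compact sets, as $\delta\to0$.

Since $|R|\le6$ in the right half-plane, $|F_a(i\omega)|\ge\omega^2/2$ for all $\omega$. This has two consequences. First, together with $F_{a_1}(0)>0$ and (iii), it gives
\begin{equation}\label{eq:nonres}
F_{a_1}(ij\omega_1)+\kappa_1\ne0\qquad(j=0,2,3,\dots).
\end{equation}
Second, let $a\in(a_1,2]$. By (i) and (ii), $G_a(i\omega)$ is not real for $0<\omega\le W$, and $|G_a(i\omega)|<2/W^2$ for $\omega>W$. No gain in $[0,N]$ can then move a closed-loop pole onto the imaginary axis. Hence
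\begin{equation}\label{eq:margin}
K_{G_a}\ge N\qquad\text{for }a_1<a\le2 .
\end{equation}

\emph{Step 3: A periodic solution.} Let $T_n$ be the Chebyshev polynomial, so that $T_n(\cos t)=\cos nt$. In the space of continuous $2\pi/\omega_1$-periodic functions, consider
\begin{equation}\label{eq:per}
y+G_a\big(\kappa y+\eta T_n(y)\big)=0,\qquad y=\cos\omega_1t+w,
\end{equation}
where $w$ has no first harmonic and $G_a$ acts by convolution. The left side is $C^1$ in $(w,\kappa,a,\eta)$ and vanishes at $(0,\kappa_1,a_1,0)$.

At this point, the derivative in $w$ is $I+\kappa_1G_{a_1}$. By compactness of the convolution and \eqref{eq:nonres}, it is an isomorphism of the space of functions without first harmonic. The derivatives in $\kappa$ and $a$ are first harmonics with complex amplitudes $-1/\kappa_1$ and $-\partial_aF_a(i\omega_1)/\kappa_1$. The former is real and nonzero, and the latter is not real, by (i). So the derivative in $(w,\kappa,a)$ is invertible. For small $\eta$, the implicit function theorem gives a solution of \eqref{eq:per} with $(w,\kappa-\kappa_1,a-a_1)=O(\eta)$.

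It remains to show that $a>a_1$ for small $\eta\ne0$. Let $y_j$ be the Fourier coefficients of $y$, and $F_j=F_a(ij\omega_1)$. We have $y_1=1/2$ and $T_n(y)=\cos n\omega_1t+O(\eta)$. Hence \eqref{eq:per} gives
\[
(F_n+\kappa)y_n=-\eta/2+O(\eta^2),\qquad(F_j+\kappa)y_j=O(\eta^2)\quad\text{uniformly in }j\ge2,\ j\ne n .
\]
The function $y$ is smooth, and $(\kappa y+\eta T_n(y))\dot y$ is the derivative of a periodic function, so it has mean zero. By Parseval's identity,
\[
\sum_{j\ge1}j\,|y_j|^2\Im F_j=0 .
\]
By \eqref{eq:nonres} and $|F_j|\asymp j^3$, the terms with $j\notin\{1,n\}$ sum to $O(\eta^4)$. By (i), the term $j=n$ is at most $-c\eta^2$ for some $c>0$. Thus $\Im F_1>0$, that is, $\Psi(\omega_1,a)>0=\Psi(\omega_1,a_1)$. By (i), $a>a_1$, and \eqref{eq:margin} applies.

Finally, let $\xi$ be smooth, even, compactly supported and equal to one on $[-2,2]$, and set $\psi(y)=\kappa y+\eta\,\xi(y)T_n(y)$. For small $\eta\neq0$, this map is odd, $3\le\psi'\le10$ by (iii), and $|y|\le2$. So $y$ is a nonconstant periodic solution of $y=-G_a\psi(y)$. Its restriction to $t\ge0$ solves \eqref{eq:loop}, with $r\in L_2$ the exponentially decaying response to the past input. \qed

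\end{document}
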